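# Low Phase-Rank Approximation of Arbitrary Sectorial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low phase-rank approximation, introduced by Zhao, Ringh, Qiu and Khong, asks for a sectorial matrix $E$ with at most $r$ nonzero phases such that the error $E^{-1}AE^{-1}$ is sectorial and a symmetric gauge function of its phases is as small as possible. The solution was known when $A$ and the error are both positive-imaginary. In this paper, we remove both restrictions. For every sectorial $A$, every $r$ and every symmetric gauge function, we give the infimum in closed form and decide exactly when it is attained. If the numerical range of $A$ avoids the negative real axis, the infimum is found by cancelling the $r$ largest positive phases and the $r$ most negative phases simultaneously, so that up to $2r$ phases are removed. These results follow from an exact description of the phases that the error can have. We also show that the infimum equals that of a rank-constrained problem. Finally, if $A$ is real with positive definite symmetric part and $r$ is even, real approximants give the same infimum.

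**Keywords:** Sectorial matrix, matrix phase, phase-rank, Schmidt–Mirsky theorem, interlacing

**2020 MSC:** 15A42, 15A45, 15A60, 15B48

## 1. Introduction

Replacing a complicated matrix by a simple one is a basic step in modelling. When simplicity is measured by rank, the Schmidt–Mirsky theorem [1] identifies the best replacement: one keeps the $r$ largest singular values, and the error consists of the others. Singular values describe the gains of a matrix. A sectorial matrix, that is, one whose numerical range excludes the origin, has a complementary family of invariants, its canonical phases [2, 3, 4].

Zhao, Ringh, Qiu and Khong [5] carried the approximation problem over from gains to phases. They called the number of nonzero phases the phase-rank (prank). Guided by the matrix geometric mean, they measured the quality of an approximant $E$ of $A$ by the phases of $E^{-1}AE^{-1}$. Their main theorem assumes that $A$ is positive-imaginary, meaning that its phases lie in $[0,\pi)$, and constrains the error to be positive-imaginary too. In that setting, it is optimal to cancel the $r$ largest phases. A $2\times2$ example in [5] shows that this description fails for phases of both signs, and the general problem was left unsolved.

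The journal version of [5] adds a majorization inequality for the phases of the geometric mean, and Kim, Choi and Wei [6] have recently extended the theory to third-order tensors. In both works the exact solution is confined to the positive-imaginary case or its mirror image, and we know of no solution beyond it. The restriction is a serious one: the only real positive-imaginary matrices are the positive definite ones.

In this paper, we solve the problem for all sectorial matrices. Our main result, Theorem 2, gives the infimum and a necessary and sufficient condition for its attainment. It reveals three effects that are absent from the positive-imaginary case. First, one nonzero phase of the approximant can cancel a positive and a negative phase of $A$ together; in particular, the optimal error in the example of [5] is zero. Second, a minimizer need not exist. Third, if the numerical range of $A$ meets the negative real axis, two determinations of the phases can compete, and the winner can depend on the gauge function.

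The key step is Theorem 1, which shows that the possible phases of the error are described by interlacing inequalities, apart from an explicit exceptional set. Its proof uses several earlier ideas. The observation that $A$ and the error share a compression, up to congruence, comes from [5, Appendix A]. The inequalities have the same form as Thompson's for Hermitian perturbations of bounded rank [7]. Our construction rests on the Fan–Pall converse of Cauchy's interlacing theorem [8], and the triangular forms it uses are in the spirit of Horn and Steinberg [2] and of Furtado and Johnson [3].

Section 2 fixes the notation and states the problem. Section 3 presents the solution and its relation to rank constraints, Section 4 treats real approximants, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Basic Notation

Throughout, $j=\sqrt{-1}$, $e_k$ is the $k$th unit vector, and $M>0$ means that $M$ is positive definite. We write $G\sim G'$ if $G'=T^*GT$ for a nonsingular $T$. For $x\in\mathbb R^m$, let
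$$\Sigma x:=x_1+\dots+x_m,\qquad D(x):=\operatorname{diag}(e^{jx_1},\dots,e^{jx_m}).$$
Absolute values, inequalities and the addition of a scalar are applied to vectors entrywise.

A symmetric gauge function $\Phi$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Every such function is monotone: $|x|\le|y|$ implies $\Phi(x)\le\Phi(y)$. We call $\Phi$ *strictly monotone* if the inequality is strict whenever, in addition, $|x|\ne|y|$. The $\ell_p$ norms with $p<\infty$ are examples.

### 2.2. Phases and Their Lifts

Let
$$\Delta_m:=\{a\in\mathbb R^m\mid a_1\ge\dots\ge a_m,\ a_1-a_m<\pi\}.$$
For $a\in\Delta_m$, we set $a_k:=+\infty$ if $k\le0$ and $a_k:=-\infty$ if $k>m$.

A matrix $G\in\mathbb C^{m\times m}$ is sectorial if and only if $G\sim D(a)$ for some $a\in\Delta_m$, and then $D(a)$ is unique [2, 4]. We call such a vector $a$ a *lift* of $G$. The lifts are exactly the vectors $a+2\pi k$, $k\in\mathbb Z$. Note that $\Sigma a$ is an argument of $\det G$, and that $u^*Gu$ has an argument in $[a_m,a_1]$ for every $u\ne0$.

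As in [5], the phase vector $\phi(G)$ is the lift whose center $(a_1+a_m)/2$ lies in $(-\pi,\pi]$. Its entries therefore lie in $(-3\pi/2,3\pi/2)$. The number of its nonzero entries is $\operatorname{prank}(G)$.

### 2.3. Interlacing

The *counting function* of a nonincreasing vector $c\in\mathbb R^m$ is
$$N_c(t):=\#\{k\mid c_k>t\}.$$
Every nonincreasing, right-continuous, integer-valued function that equals $m$ near $-\infty$ and $0$ near $+\infty$ is the counting function of a unique such vector. For $t_*\le c_m$,
$$\Sigma c=mt_*+\int_{t_*}^\infty N_c(t)\,dt. \tag{1}$$

For $a\in\Delta_m$ and $b\in\Delta_{m-p}$, we write $b\sqsubset a$ if $a_k\ge b_k\ge a_{k+p}$ for $k=1,\dots,m-p$. This is equivalent to $0\le N_a-N_b\le p$.

Two vectors $a,x\in\Delta_n$ are *$r$-interlaced* if $a_{k+r}\le x_k\le a_{k-r}$ for $k=1,\dots,n$. This is equivalent to $|N_a-N_x|\le r$.

Part (a) of the next lemma is known [4, Lemma 4.1].

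**Lemma 1.** *Let $G\in\mathbb C^{m\times m}$ be sectorial and $0\le p<m$. Below, $V$ denotes an $m\times(m-p)$ matrix of full column rank.*

*(a) If $a$ is a lift of $G$, then $V^*GV$ has a lift $b\sqsubset a$. It is the only lift of $V^*GV$ with entries in $[a_m,a_1]$.*

*(b) If $a$ is a lift of $G$ and $b\in\Delta_{m-p}$ satisfies $b\sqsubset a$, then $V^*GV=D(b)$ for some $V$.*

*(c) If $G'$ has the lift $x$ and $V^*GV=V^*G'V$, then this compression has a lift $b$, and $G$ has a lift $a$, such that $b\sqsubset x$ and $b\sqsubset a$. In particular, $a$ and $x$ are $p$-interlaced.*

*Proof.* Let $\gamma$ be the center of $a$. After congruences, we may assume that $V^*V=I$ and $G=e^{j\gamma}(I+jH)$, where $H=\operatorname{diag}(\tan(a_k-\gamma))$. Then $V^*GV$ has the lift with entries $\gamma+\arctan\lambda_k(V^*HV)$, where the eigenvalues $\lambda_k$ are in nonincreasing order.

The Cauchy interlacing theorem and its converse [8] state that the possible spectra of $V^*HV$ are exactly the nonincreasing vectors $\lambda$ with $\lambda_k(H)\ge\lambda_k\ge\lambda_{k+p}(H)$. This gives (a) and (b). For (c), apply (a) to both matrices and shift the lift of $G$ by a multiple of $2\pi$. ∎

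### 2.4. Low-Prank Approximation

Given a sectorial $A\in\mathbb C^{n\times n}$ and $0\le r\le n$, call $E$ *feasible* if $E$ and $E^{-1}AE^{-1}$ are sectorial and $\operatorname{prank}(E)\le r$. The following is [5, Problem 2].

**Problem 1.** Given a symmetric gauge function $\Phi$, determine
$$\mu:=\inf\{\Phi(\phi(E^{-1}AE^{-1}))\mid E\text{ is feasible}\}, \tag{2}$$
and find a minimizer if there is one.

The result that we extend is the following.

**Lemma 2** ([5, Theorem 1]). *Let $A=T^*D(\phi(A))T$ be positive-imaginary, and add to (2) the constraint that $E^{-1}AE^{-1}$ be positive-imaginary. Then the minimum is $\Phi(0,\dots,0,\phi_{r+1}(A),\dots,\phi_n(A))$. It is attained by the half-truncation*
$$E=T^*\operatorname{diag}(e^{j\phi_1(A)/2},\dots,e^{j\phi_r(A)/2},1,\dots,1)T.$$

Two cases of Problem 1 are immediate. If $r=0$, every feasible $E$ is positive definite and $\mu=\Phi(\phi(A))$. If $r=n$, then $E=T^*D(\phi(A)/2)T$ gives $\mu=0$. From now on we assume that $1\le r<n$.

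## 3. Low Phase-Rank Approximation in an Arbitrary Sector

We first determine which phases the error can have, and then minimize over them.

### 3.1. The Attainable Phases of the Error

**Definition 1.** A pair $(a,x)$ of $r$-interlaced vectors in $\Delta_n$ is *critical* if $a\ne x$, $\Sigma a=\Sigma x$, and either $r=1$ or
$$|N_a(t)-N_x(t)|=r\quad\text{whenever}\quad\min\{a_n,x_n\}\le t<\max\{a_1,x_1\}.$$

**Theorem 1.** *Let $A\in\mathbb C^{n\times n}$ be sectorial, $1\le r<n$ and $x\in\Delta_n$. There is a feasible $E$ with $E^{-1}AE^{-1}\sim D(x)$ if and only if $A$ has a lift $a$ such that $(a,x)$ is $r$-interlaced and not critical. In that case, $E$ can be chosen with all its phases in $[(a_n-x_1)/2,\,(a_1-x_n)/2]$.*

*Proof.* See Appendix A. ∎

### 3.2. Solution to the Low-Prank Approximation Problem

For $a\in\Delta_n$, define the *truncation* $\tau(a)\in\mathbb R^n$ by
$$\tau_k(a):=\max\{a_{k+r},\,a_{r+1}-\pi,\,0\}+\min\{a_{k-r},\,a_{n-r}+\pi,\,0\}. \tag{3}$$
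Call $a$ *balanced* if
$$a_1=a_r=-a_{n-r+1}=-a_n>0.$$
Exactly one of the following cases occurs. In each we also define a vector $v(a)$, which will decide whether the infimum is attained.

1. If $a_{r+1}<\pi$ and $a_{n-r}>-\pi$, then $\tau(a)$ arises from $a$ by replacing its $r$ largest positive entries and its $r$ most negative entries with zeros, and sorting. If there are fewer than $r$ entries of one sign, all of them are replaced. Balanced vectors belong to this case. For them, put $v(a):=e_{k_0}$, where $k_0$ is the first index with $\tau_{k_0}(a)=0$. Otherwise put $v(a):=0$.

2. If $a_{r+1}\ge\pi$, then
$$\tau(a)=(a_{r+1},\dots,a_n,\ a_{r+1}-\pi,\dots,a_{r+1}-\pi).$$
Put $v(a):=e_{n-r+1}+\dots+e_n$.

3. If $a_{n-r}\le-\pi$, then
$$\tau(a)=(a_{n-r}+\pi,\dots,a_{n-r}+\pi,\ a_1,\dots,a_{n-r}).$$
Put $v(a):=-(e_1+\dots+e_r)$.

Let $\mathcal L(A)$ be the set of lifts $a$ of $A$ with $a_{r+1}<3\pi/2$ and $a_{n-r}>-3\pi/2$. It contains $\phi(A)$ and at most one other vector, namely $\phi(A)-2\pi$ if $\phi_{n-r}(A)>\pi/2$, or $\phi(A)+2\pi$ if $\phi_{r+1}(A)<-\pi/2$.

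**Theorem 2.** *Let $A\in\mathbb C^{n\times n}$ be sectorial, let $1\le r<n$, and let $\Phi$ be a symmetric gauge function. Then*
$$\mu=\min_{a\in\mathcal L(A)}\Phi(\tau(a)). \tag{4}$$
*For each $a\in\mathcal L(A)$ and all sufficiently small $\epsilon>0$, there is a feasible $E$ with*
$$\phi(E^{-1}AE^{-1})=\tau(a)+\epsilon v(a).$$
*The infimum is attained if and only if $\Phi(\tau(a)+\epsilon v(a))=\mu$ for some $a\in\mathcal L(A)$ and some $\epsilon>0$.*

*Proof.* See Appendix B. ∎

The answer simplifies when the numerical range of $A$ avoids the negative real axis, which is the same as saying that its phases lie in $(-\pi,\pi)$.

**Corollary 1.** *Let $A$ be sectorial with phases in $(-\pi,\pi)$, and let $1\le r<n$. Then*
$$\mu=\Phi\Big(\big[\max\{\phi_{k+r}(A),0\}+\min\{\phi_{k-r}(A),0\}\big]_{k=1}^n\Big). \tag{5}$$
*If $\phi(A)$ is not balanced, a single $E$ is optimal for all $\Phi$. If $\phi(A)$ is balanced and $\Phi$ is strictly monotone, there is no minimizer.*

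*Proof.* The vector in (5) is $\tau(\phi(A))$. It has at most $n-r$ nonzero entries, each of modulus less than $\pi$. The truncation of any other lift has $n-r$ entries of modulus greater than $\pi$, so it gives a strictly larger value of $\Phi$. Now apply Theorem 2. ∎

For the maximum norm, (5) reads $\mu=\max\{\phi_{r+1}(A),-\phi_{n-r}(A),0\}$. Corollary 1 also strengthens Lemma 2 in its own setting.

**Corollary 2.** *If $A$ is positive-imaginary, its half-truncations are optimal among all feasible $E$, without the additional constraint in Lemma 2.*

*Proof.* For such $A$, the value in (5) equals the value in Lemma 2. ∎

The next example shows how one phase of $E$ cancels two phases of $A$.

**Example 1.** Let $r=1$ and $A=\operatorname{diag}(e^{j\alpha},e^{-j\beta})$, where $\alpha,\beta>0$ and $\alpha+\beta<\pi$. Suppose that $\alpha\ne\beta$, and set
$$W=\begin{bmatrix}\sqrt{\sin\alpha}&\sqrt{\sin\beta}\\ \sqrt{\sin\beta}&\sqrt{\sin\alpha}\end{bmatrix},\qquad L=\begin{bmatrix}e^{j(\alpha-\beta)/2}&0\\0&1\end{bmatrix}.$$
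Then $\det W=\sin\alpha-\sin\beta\ne0$. Direct multiplication gives $WAW=LCL$, where
$$C=\begin{bmatrix}\sin(\alpha+\beta)&c\\c&\sin(\alpha+\beta)\end{bmatrix},\qquad c=2\sqrt{\sin\alpha\sin\beta}\,\cos\frac{\alpha+\beta}{2}.$$
Since $\det C=(\sin\alpha-\sin\beta)^2$, we have $C>0$. Thus $E=W^{-1}LW^{-1}$ has phase-rank one, and
$$E^{-1}AE^{-1}=WCW>0.$$

The choice $\alpha=\pi/3$, $\beta=\pi/4$ is [5, Example 1], where an approximant with error about $0.22\pi$ in the maximum norm is exhibited. The optimal error is in fact zero. If $\alpha=\beta$, the infimum is still zero, but it is not attained.

The second lift in (4) cannot be omitted in general.

**Example 2.** Let $r=1$ and $\phi(A)=(1.1,\,1.1,\,0.3)\pi$. Then $\mathcal L(A)=\{\phi(A),\phi(A)-2\pi\}$, and the two truncations are
$$(1.1,\,0.3,\,0.1)\pi\qquad\text{and}\qquad(0,\,-0.9,\,-0.9)\pi.$$
For the $\ell_1$ norm, the first gives $\mu=1.5\pi$, which is not attained. For the maximum norm, the second gives $\mu=0.9\pi$, which is attained.

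### 3.3. Connections to Rank Constraints

It is shown in [5, Section 3.4] that $\min_{M>0}\operatorname{rank}(A-M)$ is at most $\operatorname{prank}(A)$ and can be smaller. We now compute this minimum, and show that the value of Problem 1 is nevertheless that of a rank-constrained problem. Let $n_+$ and $n_-$ be the numbers of positive and negative phases of $A$, and let $\kappa:=\max\{n_+,n_-\}$.

**Theorem 3.** *Let $A\in\mathbb C^{n\times n}$ be sectorial.*

*(a) For every $r$ and $\Phi$,*
$$\mu=\inf\{\Phi(\phi(Y))\mid Y\text{ is sectorial},\ \operatorname{rank}(A-Y)\le r\}.$$

*(b) $\min_{M>0}\operatorname{rank}(A-M)=\kappa$.*

*(c) The least phase-rank of a sectorial $E$ with $E^{-1}AE^{-1}>0$ is $\kappa+1$ if $n_+=n_-\ge1$ and all nonzero phases of $A$ have the same modulus. Otherwise it is $\kappa$.*

*Proof.* Let $E$ be sectorial, $X=E^{-1}AE^{-1}$ and $Y=E^*XE$. Then $Y\sim X$ and
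$$A-Y=(E-E^*)XE,\qquad\text{so}\qquad\operatorname{rank}(A-Y)\le\operatorname{prank}(E). \tag{6}$$

(a) The cases $r=0$ and $r=n$ are clear. By (6), the right-hand side is at most $\mu$. Conversely, let $Y$ be sectorial with $\operatorname{rank}(A-Y)\le r$. Apply Lemma 1(c) with the columns of $V$ in the kernel of $A-Y$. It shows that $\phi(Y)$ is $r$-interlaced with a lift of $A$. Step 1 of Appendix B and (4) then give $\Phi(\phi(Y))\ge\mu$.

(b) Suppose that $\operatorname{rank}(A-M)=p<n$ with $M>0$. By Lemma 1(c), some lift $a$ of $A$ satisfies $a_{p+1}\le0\le a_{n-p}$. Then $a_n\le0\le a_1$, so $a=\phi(A)$ and $\kappa\le p$.

For the reverse inequality we may assume $1\le\kappa<n$. Then $\phi(A)$ and $0$ are $\kappa$-interlaced. Lemmas 3 and 5 of Appendix A give matrices $A'\sim A$ and $Y'\sim I$ with the same last $n-\kappa$ columns. If $A=T^*A'T$, take $M=T^*Y'T$.

(c) By (6) and (b), the phase-rank is at least $\kappa$. The cases $\kappa=0$ and $\kappa=n$ are clear. If $1\le\kappa\le r<n$, the phases of $A$ lie in $(-\pi,\pi)$ and $\tau(\phi(A))=0$. By Corollary 1 with the $\ell_1$ norm, a positive definite error is possible exactly when $\phi(A)$ is not balanced for this $r$. It is balanced exactly when $r=\kappa=n_+=n_-$ and all nonzero phases have the same modulus. In that case $r=\kappa+1\le n$ suffices. ∎

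## 4. Low Phase-Rank Approximation by Real Matrices

A real sectorial matrix has a definite symmetric part. If that part is positive definite, the nonzero phases occur in pairs $\pm\alpha$; otherwise no phase is zero [4, Section 3]. A real approximant of phase-rank less than $n$ therefore has even phase-rank, so it suffices to consider even $r$.

**Theorem 4.** *Let $A\in\mathbb R^{n\times n}$ satisfy $A+A^{\mathsf T}>0$, and let $r$ be even with $2\le r<n$. Then the infimum in (2) over real feasible $E$ is also given by (5). If $\phi(A)$ is not balanced, it is attained by a real $E$.*

*Proof.* For a complex matrix $G$, let $\rho(G)$ be the real matrix obtained by replacing each entry $\xi+j\eta$ with $\left[\begin{smallmatrix}\xi&-\eta\\ \eta&\xi\end{smallmatrix}\right]$. The map $\rho$ preserves products, and $\rho(G)$ is unitarily similar to $G\oplus\overline G$.

Let $\pi/2>\alpha_1\ge\dots\ge\alpha_m>0$ be the positive phases of $A$. If $m=0$, take $E=I$. Otherwise put $h=r/2$ and $q=\min\{m,r\}$. Let $Z$ be the $q\times q$ diagonal matrix whose $k$th entry is $e^{j\alpha_k}$ for $k\le h$ and $e^{-j\alpha_k}$ for $k>h$. The rotations $\rho(e^{j\alpha})$ and $\rho(e^{-j\alpha})$ are orthogonally similar. Hence the real sectorial decomposition [4, Section 3] gives
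$$A=T^{\mathsf T}(\rho(Z)\oplus A_0)T,$$
where $T$ is real and nonsingular, and the nonzero phases of $A_0$ are $\pm\alpha_{q+1},\dots,\pm\alpha_m$.

If $q\le h$, let $F$ be the principal square root of $Z$, so that $F^{-1}ZF^{-1}=I$.

If $q>h$, consider $Z$ with the phase-rank bound $h$. Its truncation is zero. Moreover, $\phi(Z)$ is balanced for $h$ exactly when $q=r$ and $\alpha_1=\alpha_r$, that is, exactly when $\phi(A)$ is balanced for $r$. Step 2 of Appendix B and Theorem 1 give, for small $\epsilon>0$, a matrix $F$ with phases in $(-\pi/2,\pi/2)$ such that
$$\operatorname{prank}(F)\le h,\qquad\phi(F^{-1}ZF^{-1})=\epsilon v(\phi(Z)).$$

In either case, $E=T^{\mathsf T}(\rho(F)\oplus I)T$ is real and sectorial, has phase-rank at most $r$, and satisfies
$$E^{-1}AE^{-1}\sim\rho(F^{-1}ZF^{-1})\oplus A_0.$$
The phases of this matrix lie in $(-\pi/2,\pi/2)$ and tend to $\tau(\phi(A))$ as $\epsilon\to0$. They equal $\tau(\phi(A))$ if $\phi(A)$ is not balanced. Corollary 1 supplies the matching lower bound. ∎

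## 5. Conclusion and Future Directions

We have determined the optimal value of the low phase-rank approximation problem for every sectorial matrix, together with an exact criterion for the existence of a minimizer. Away from the negative real axis, the answer is a two-sided version of the Schmidt–Mirsky theorem, in which the positive and the negative phases are each truncated by $r$.

We have constructed minimizers but have not parametrized all of them. It would also be natural to treat matrices whose numerical range has the origin on its boundary. For the tensor problem of [6] with phases of both signs, the block-circulant structure restricts which phases can be cancelled together, and the effect of this restriction remains to be worked out.

## Appendix A. Proof of Theorem 1

Let $a\in\Delta_m$ and $b\in\Delta_{m-p}$ satisfy $b\sqsubset a$. We allow $p=m$, in which case $b$ is empty. A *chain* from $b$ to $a$ is a sequence
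$$b=c^0\sqsubset c^1\sqsubset\dots\sqsubset c^p=a,\qquad c^i\in\Delta_{m-p+i},$$
that is, part of a Gelfand–Tsetlin pattern. Its *weight* $w\in\mathbb R^p$ is given by $w_i:=\Sigma c^i-\Sigma c^{i-1}$. By interlacing, $w_i$ lies between the smallest and largest entries of $c^i$, and hence in $[a_m,a_1]$.

**Lemma 3.** *If a chain from $b$ to $a$ has weight $w$, then*
$$D(a)\sim\begin{bmatrix}S&0\\ \star&D(b)\end{bmatrix},$$
*where $S$ is lower triangular with diagonal entries $e^{jw_p},\dots,e^{jw_1}$.*

*Proof.* First let $p=1$. The case $m=1$ is trivial. For $m>1$, Lemma 1(b) gives
$$D(a)\sim\begin{bmatrix}g&u^*\\ \star&D(b)\end{bmatrix}.$$
Multiply on the left by $\left[\begin{smallmatrix}1&-u^*D(b)^{-1}\\0&I\end{smallmatrix}\right]$ and on the right by its adjoint. The result has the form $\left[\begin{smallmatrix}\sigma&0\\ \star&D(b)\end{smallmatrix}\right]$. Congruence preserves the argument of the determinant, so $\sigma=|\sigma|e^{jw_1}$. Rescaling the first coordinate gives $|\sigma|=1$.

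For $p>1$, apply this to $c^{p-1}\sqsubset a$. Then use the induction hypothesis on the trailing block $D(c^{p-1})$, through a congruence by a matrix of the form $1\oplus T$. ∎

**Lemma 4.** *Let $S,R\in\mathbb C^{r\times r}$ be sectorial. Suppose that there is no real $\omega$ with $e^{-j\omega}S>0$ and $e^{-j\omega}R>0$. Then there are $S'\sim S$ and $R'\sim R$ such that $S'R'^{-1}$ is diagonalizable and its eigenvalues are unimodular and different from $1$.*

*Proof.* Let $s$ and $y$ be lifts of $S$ and $R$. If both are constant vectors, take $S'=D(s)$ and $R'=D(y)$. Otherwise we may assume that $s$ is not constant, since interchanging $S$ and $R$ only inverts the quotient.

Let $\Omega$ be the set of weights of chains from the empty vector to $s$. It is bounded and convex, because chains are defined by linear inequalities and the weight is linear. It contains every permutation of $s$, as one sees by deleting the entries of $s$ one at a time.

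Consider the conditions
$$w_i-y_i\in2\pi\mathbb Z,\qquad(w_i-y_i)-(w_k-y_k)\in2\pi\mathbb Z\quad(i\ne k).$$
They define hyperplanes, of which finitely many meet $\Omega$. None contains $\Omega$, since neither $w_i$ nor $w_i-w_k$ is constant on the permutations of $s$. As $\Omega$ has nonempty interior in its affine hull, some $w\in\Omega$ satisfies none of the conditions.

By Lemma 3, there is a lower triangular $S'\sim S$ with diagonal entries $e^{jw_r},\dots,e^{jw_1}$. Take $R'=\operatorname{diag}(e^{jy_r},\dots,e^{jy_1})$. Then $S'R'^{-1}$ is triangular, and its diagonal entries are unimodular, distinct and different from $1$. ∎

**Lemma 5.** *Let $a,x\in\Delta_n$ be $r$-interlaced, with $1\le r<n$. Then there exist $b\in\Delta_{n-r}$ and chains from $b$ to $a$ and from $b$ to $x$, with weights $w$ and $z$, say. If $a\ne x$ and $(a,x)$ is not critical, they can be chosen so that the $2r$ numbers $w_i,z_i$ are not all equal.*

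*Proof.* Put
$$N^-:=\max\{N_a-r,\,N_x-r,\,0\},\qquad N^+:=\min\{N_a,\,N_x,\,n-r\}.$$
Interlacing gives $N^-\le N^+$. For any integer $\ell$, the formula
$$N_b:=\max\{N^-,\min\{\ell,N^+\}\}$$
defines the counting function of a vector $b$ of length $n-r$. Since $N^-\le N_b\le N^+$, we have $b\sqsubset a$ and $b\sqsubset x$.

Define a chain from $b$ to $a$ by $N_{c^i}:=\min\{N_a,N_b+i\}$. The difference $N_{c^i}-N_{c^{i-1}}$ is the indicator function of the set where $N_a-N_b\ge i$. By (1),
$$w_1-w_r=\operatorname{meas}\{t\mid0<N_a(t)-N_b(t)<r\}. \tag{A.1}$$
Define the chain from $b$ to $x$ in the same way, so that (A.1) also holds with $z,x$ in place of $w,a$.

Now let $a\ne x$ and let $(a,x)$ be noncritical. If $\Sigma a\ne\Sigma x$, then $\Sigma w\ne\Sigma z$ and we are done. Otherwise $r\ge2$, and there is a point $t_0$ with
$$\min\{a_n,x_n\}\le t_0<\max\{a_1,x_1\},\qquad|N_a(t_0)-N_x(t_0)|<r.$$
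By (A.1) and right-continuity, it suffices to choose $\ell$ so that one of $N_a(t_0)-N_b(t_0)$ and $N_x(t_0)-N_b(t_0)$ lies strictly between $0$ and $r$.

If $N_a(t_0)\ne N_x(t_0)$, any $\ell$ will do, because the two numbers cannot both belong to $\{0,r\}$.

If $N_a(t_0)=N_x(t_0)=\nu$, then $0<\nu<n$ by the location of $t_0$. Take $\ell=\min\{\nu-1,n-r\}$. Then $N^-(t_0)\le\ell\le N^+(t_0)$, so $N_b(t_0)=\ell$. Finally, $\nu-\ell=\max\{1,\nu-n+r\}$ lies strictly between $0$ and $r$. ∎

*Proof of Theorem 1.*

**Sufficiency.** Let $(a,x)$ be $r$-interlaced and not critical. If $x=a$, take $E=I$. Otherwise, Lemmas 5 and 3 give
$$A\sim A'=\begin{bmatrix}S&0\\ \star&D(b)\end{bmatrix},\qquad D(x)\sim Y'=\begin{bmatrix}R&0\\ \star&D(b)\end{bmatrix}.$$
Here $S$ and $R$ are sectorial by Lemma 1(a), and their diagonal entries are the numbers $e^{jw_i}$ and $e^{jz_i}$.

The intervals $[a_n,a_1]$ and $[x_n,x_1]$ both contain $b_1$ and are shorter than $\pi$. Hence the numbers $w_i,z_i$ lie in an interval shorter than $2\pi$. They are not all equal, so the diagonal entries of $S$ and $R$ are not all equal either. Thus Lemma 4 applies.

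Apply separate congruences to $A'$ and $Y'$, each by a matrix of the form $T_0\oplus I_{n-r}$. We may then assume that $SR^{-1}$ is diagonalizable, with unimodular eigenvalues different from $1$. Since $1$ is not an eigenvalue of $SR^{-1}$, the matrix
$$A'Y'^{-1}=\begin{bmatrix}SR^{-1}&0\\ \star&I\end{bmatrix}$$
is similar to $SR^{-1}\oplus I_{n-r}$. Write $A=T^*A'T$ and put $Y:=T^*Y'T$. Then $Y\sim D(x)$, and $AY^{-1}$ is similar to $A'Y'^{-1}$.

If $\lambda$ is an eigenvalue of $AY^{-1}$, then $Au=\lambda Yu$ for some $u\ne0$, so $\lambda=u^*Au/u^*Yu$. Since $|\lambda|=1$, it follows that $\lambda=e^{2j\theta}$ for some $\theta$ in
$$J:=\left[\frac{a_n-x_1}{2},\ \frac{a_1-x_n}{2}\right].$$
This interval contains $0$ and is shorter than $\pi$. We can therefore write
$$AY^{-1}=UL^2U^{-1},\qquad L=\operatorname{diag}(e^{j\theta_1},\dots,e^{j\theta_r},1,\dots,1),\qquad\theta_i\in J.$$

Let $E:=ULU^*$. It is sectorial, its phases lie in $J$, and $\operatorname{prank}(E)\le r$. Moreover, $EE^{-*}=UL^2U^{-1}=AY^{-1}$. Consequently,
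$$E^{-1}AE^{-1}=E^{-*}YE^{-1}\sim D(x).$$

**Necessity.** Let $E$ be feasible, and suppose that $X:=E^{-1}AE^{-1}\sim D(x)$. Write $E=ULU^*$ with $U$ nonsingular and $L=\operatorname{diag}(e^{j\theta_1},\dots,e^{j\theta_r},1,\dots,1)$. Put $C:=U^*XU$. Then
$$C\sim D(x),\qquad A=EXE=U(LCL)U^*.$$
The matrices $C$ and $LCL$ have the same trailing principal block of order $n-r$. By Lemma 1(c), this block has a lift $b$, and $A$ has a lift $a$, with $b\sqsubset x$ and $b\sqsubset a$. In particular, $a$ and $x$ are $r$-interlaced.

Suppose that $(a,x)$ is critical, and fix $i\le r$. Consider the principal submatrices of $LCL$ and $C$ on the indices $i,r+1,\dots,n$. By Lemma 1(a), they have lifts $a'$ and $x'$ with
$$b\sqsubset a'\sqsubset a,\qquad b\sqsubset x'\sqsubset x.$$
We claim that $\Sigma a'=\Sigma x'$.

If $r=1$, then $a'=a$ and $x'=x$, and the claim is part of Definition 1. Let $r\ge2$. The functions $N_a-N_b$ and $N_x-N_b$ take values in $[0,r]$. On the interval in Definition 1 they differ by $r$. To its left both equal $r$, and to its right both vanish. Thus each takes only the values $0$ and $r$. Since
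$$0\le N_{a'}-N_b\le1,\qquad0\le N_a-N_{a'}\le r-1,$$
we obtain $N_{a'}-N_b=(N_a-N_b)/r$. Likewise, $N_{x'}-N_b=(N_x-N_b)/r$. By (1),
$$\Sigma a'-\Sigma x'=\frac{\Sigma a-\Sigma x}{r}=0,$$
which proves the claim.

The determinants of the two submatrices have the arguments $\Sigma a'$ and $\Sigma x'$, and their ratio is $e^{2j\theta_i}$. Hence $e^{2j\theta_i}=1$. This holds for all $i\le r$, so $L=L^*$ and
$$A\sim L^*CL\sim D(x).$$
Now $a$ and $x$ are lifts of the same matrix and have the same sum. Therefore $a=x$, which contradicts criticality. ∎

## Appendix B. Proof of Theorem 2

For $a\in\Delta_n$, put
$$l_k:=\max\{a_{k+r},\,a_{r+1}-\pi\},\qquad u_k:=\min\{a_{k-r},\,a_{n-r}+\pi\}.$$
Since $a_1-a_n<\pi$, we have $l_k\le u_k$. By (3), $\tau_k(a)$ is the unique point of $[l_k,u_k]$ nearest to $0$. We abbreviate $\tau(a)$ and $v(a)$ to $\tau$ and $v$.

**Step 1: The lower bound.** Let $x\in\Delta_n$ have its center in $(-\pi,\pi]$ and be $r$-interlaced with a lift $a$ of $A$. Then
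$$a_{r+1}\le x_1<\frac{3\pi}{2},\qquad a_{n-r}\ge x_n>-\frac{3\pi}{2},$$
so $a\in\mathcal L(A)$. Furthermore, for every $k$,
$$a_{r+1}-\pi\le x_1-\pi<x_k<x_n+\pi\le a_{n-r}+\pi. \tag{B.1}$$
Hence $x_k\in[l_k,u_k]$, so $|x|\ge|\tau|$ and $\Phi(x)\ge\Phi(\tau)$. By Theorem 1, this applies to $x=\phi(E^{-1}AE^{-1})$ for every feasible $E$. Thus $\mu$ is at least the right-hand side of (4).

**Step 2: The upper bound.** Fix $a\in\mathcal L(A)$ and put $x^\epsilon:=\tau+\epsilon v$. We show that, for small $\epsilon>0$, the vector $x^\epsilon$ lies in $\Delta_n$, its center lies in $(-\pi,\pi)$, and the pair $(a,x^\epsilon)$ is $r$-interlaced and not critical. Theorem 1 then gives a feasible $E$ with $\phi(E^{-1}AE^{-1})=x^\epsilon$. Letting $\epsilon\to0$ completes the proof of (4).

*Case 1.* The vector $\tau$ is nonincreasing and $r$-interlaced with $a$. Its entries lie in $(-\pi,\pi)$, and
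$$\tau_1-\tau_n=\max\{a_{r+1},0\}-\min\{a_{n-r},0\}<\pi.$$
The description of $\tau$ in Section 3.2 gives
$$N_a(t)-N_\tau(t)=\begin{cases}\min\{r,\,N_a(t)\},&t\ge0,\\ -\min\{r,\,n-N_a(t)\},&t<0.\end{cases} \tag{B.2}$$

We claim that $(a,\tau)$ is critical if and only if $a$ is balanced. If $a$ is balanced, criticality follows directly from (B.2).

Conversely, let the pair be critical. Then some entries of $a$ are replaced with zeros, and these entries sum to zero. Hence $a_1>0>a_n$, and the interval in Definition 1 is $[a_n,a_1)$. If $r=1$, equality of the sums gives $a_1=-a_n$. If $r\ge2$, evaluate (B.2) just below $a_1$ and at $a_n$ to obtain $a_r=a_1$ and $a_{n-r+1}=a_n$. Equality of the sums then gives $a_1=-a_n$. This proves the claim.

If $a$ is not balanced, $x^\epsilon=\tau$ therefore has the required properties. If $a$ is balanced, let $p\ge r$ be the number of its positive entries. Then $k_0=p-r+1$, so $a_{k_0-r}>0$. For small $\epsilon$, the vector $\tau+\epsilon e_{k_0}$ is still nonincreasing and $r$-interlaced with $a$, and the strict bounds on its spread and center persist. Its sum is $\Sigma a+\epsilon$, so the pair is not critical.

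*Case 2.* Here
$$x^\epsilon=(a_{r+1},\dots,a_n,\ a_{r+1}-\pi+\epsilon,\dots,a_{r+1}-\pi+\epsilon).$$
For small $\epsilon$, its last $r$ entries are smaller than $a_n$. So it is nonincreasing, with $x_1^\epsilon-x_n^\epsilon=\pi-\epsilon$. Its center $a_{r+1}-\pi/2+\epsilon/2$ lies in $(0,\pi)$, because $\pi\le a_{r+1}<3\pi/2$. Also $a_{k+r}\le x^\epsilon_k\le a_k$ for all $k$, and $x_n^\epsilon<a_n$. Thus the pair is $r$-interlaced and its sums differ.

*Case 3.* This is Case 2 after changing all signs and reversing the order of the entries.

**Step 3: Attainment.** In every case, $|\tau+\epsilon v|$ is entrywise nondecreasing in $\epsilon\ge0$. Suppose that $\Phi(\tau+\epsilon v)=\mu$ for some $a\in\mathcal L(A)$ and some $\epsilon>0$. Since $\Phi(\tau)\ge\mu$, the same equality holds for all smaller $\epsilon$. Step 2 then provides a minimizer.

Conversely, let $E$ be a minimizer and put $x=\phi(E^{-1}AE^{-1})$. Let $a$ be the lift supplied by Theorem 1. By Step 1, $a\in\mathcal L(A)$ and
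$$\mu=\Phi(x)\ge\Phi(\tau)\ge\mu.$$
It suffices to find $\epsilon>0$ with $\Phi(x)\ge\Phi(\tau+\epsilon v)$. This is immediate if $v=0$.

In Case 2, we have $x\ge\tau\ge0$, and (B.1) makes the inequality $x_k\ge\tau_k$ strict for the last $r$ entries. Hence $x\ge\tau+\epsilon v$ for small $\epsilon$. Case 3 is symmetric.

Finally, let $a$ be balanced. The pair $(a,\tau)$ is critical and $(a,x)$ is not, so $x\ne\tau$. By Step 1, $|x|\ge|\tau|+\epsilon e_k$ for some $k$ and some $\epsilon>0$. If $k\ne k_0$, then, because $\tau_{k_0}=0$, the vector $|\tau|+\epsilon e_{k_0}$ is a convex combination of $|\tau|+\epsilon e_k$ and the vector obtained from the latter by exchanging the coordinates $k$ and $k_0$. Thus, whether or not $k=k_0$,
$$\Phi(x)\ge\Phi(|\tau|+\epsilon e_k)\ge\Phi(|\tau|+\epsilon e_{k_0})=\Phi(\tau+\epsilon v).$$
This completes the proof. ∎
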